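# The Complete Szegő Dictionary Halves the Number of Terms: Limits of Multiple Kernels and the Sharp Geometric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Szegő kernels one element of the complete Szegő dictionary can replace. For signals analytic beyond the disc, the worst-case answer is exactly two. On the signals generated by kernels with parameters in a compact set of hyperbolic capacity $\rho$, the $n$-Best error is $\rho^{n+o(n)}$ with the Szegő dictionary and $\rho^{2n+o(n)}$ with the complete one. First derivatives of kernels already give the whole gain. The reason is that, when parameters coalesce, $n$ terms can reproduce any combination of $2n-2$ consecutive multiple kernels at one point. We determine the exact number of terms needed to approximate arbitrarily well a generic rational function with prescribed poles. We also show that $n$-Best approximations exist for all signals if and only if $n\le2$, which corrects a theorem of Lin and Qian. A limit of $n$-term sums has at most $n(n+1)/2$ terms, and it can have $cn\log n/\log\log n$.

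**Keywords:** complete Szegő dictionary, multiple kernels, $n$-Best approximation, Gauss quadrature, border length, hyperbolic capacity.

## 1. Introduction

Sparse representation describes a signal by a few elements of a redundant dictionary [2]. In the Hardy space $H^2$ of the unit disc $\mathbf D$, adaptive Fourier decomposition [3] takes these elements from the Szegő kernels $k_a(z)=1/(1-\bar az)$. Lin and Qian [1] study the larger *complete Szegő dictionary*, which consists of the normalizations of the *multiple kernels*
$$k_{m,a}(z)=\Big(\frac{\partial}{\partial\bar a}\Big)^mk_a(z)=\frac{m!\,z^m}{(1-\bar az)^{m+1}},\qquad m\ge0,\ a\in\mathbf D .$$
We call $m$ the *order*. For $g\in H^2$ one has $\langle g,k_{m,a}\rangle=g^{(m)}(a)$.

**Definition 1.** Let $\Sigma_n$ be the set of linear combinations of at most $n$ multiple kernels. Let $\Sigma_n^0$ be the subset using only order $0$, and $\Sigma_n^1$ the subset using only orders $0$ and $1$. The $H^2$ distances from $f$ to these sets are
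$$\sigma_n(f)\le\sigma_n^1(f)\le\sigma_n^0(f).$$
For a class of signals, the same symbols denote suprema over the class.

Thus $\sigma_n^0$ is the error of best rational approximation of type $(n-1,n)$, and $\sigma_n$ is the $n$-Best error with the complete dictionary. All three models have $2n$ continuous complex parameters.

Two experiments in [1] compare the dictionaries at equal accuracy. In one, 9 multiple kernels do the work of 18 Szegő kernels. In the other, 4 do the work of 8. For special signals the ratio can be very different: it is $1$ for a Szegő kernel and $N+1$ for $z^N$. The meaningful comparison is therefore on a class of signals.

**The Exchange Rate Question:** For signals with a prescribed domain of analyticity, how many Szegő kernels is one multiple kernel worth?

**Definition 2.** For a nonempty compact set $K\subset\mathbf D$, put
$$\mathcal A_K=\Big\{\int_Kk_a\,d\mu(a):\ \|\mu\|\le1\Big\},\qquad \rho(K)=\inf_B\|B\|_K^{1/\deg B}.$$
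Here $\mu$ is a complex measure, $B$ runs over the nonconstant finite Blaschke products, and $\|\cdot\|_K$ is the maximum modulus on $K$.

The functions in $\mathcal A_K$ are holomorphic in $\Omega_K=\widehat{\mathbf C}\setminus\{1/\bar a:a\in K\}$. The number $\rho(K)<1$ is the hyperbolic capacity of $K$, but only its definition will be used. We prove that $\sigma_n^0(\mathcal A_K)^{1/n}\to\rho$, while $\sigma_n(\mathcal A_K)^{1/n}\to\rho^2$. So the exchange rate is two whenever $\rho>0$. The mechanism is already visible with three terms.

**Example 1.** As $h\to0$, uniformly on the closed disc,
$$\Big(1+\frac1{2h^3}\Big)\frac1{1-hz}-\frac1{2h^3}\,\frac1{1+hz}+\Big(1-\frac1{h^2}\Big)\frac z{(1+h^2z/2)^2}\longrightarrow1+z+z^2+z^3 .$$
The limit is a combination of four multiple kernels and, by linear independence, of no three. Its $3$-Best error is zero and is not attained.

This contradicts the existence theorem in [1, §6]. The argument there keeps the parameters in a compact set, but does not treat their collisions.

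The rate problem for $\sigma_n^0$ is classical. For $f$ holomorphic in $\Omega_K$, Walsh [4] proved $\limsup\sigma_n^0(f)^{1/n}\le\rho$, and this cannot be improved (see [5, §2]). Parfenov [6] and Prokhorov [7] proved Gonchar's conjecture that the *lower* limit is at most $\rho^2$. The squared rate along the whole sequence is known for special functions, such as those with a polar singular set [5, 8]. Once terms $k_{1,a}$ are admitted, we obtain it along the whole sequence for every $f$.

The closest construction is that of Chunaev and Danchenko [9], who match $2n$ Taylor coefficients with $n$ dilates of a fixed function and two monomials. The set $\Sigma_n$ is also an analogue, with negative exponents, of the sums of affine powers studied in [10, 11]. Non-closedness of a set of $n$-term sums is familiar for tensors [12], from where we borrow the word "border".

The paper is arranged as follows. In §2 we derive the basic limit from Gauss quadrature. In §3 we study limits of $n$-term sums and show that the count of §2 is optimal. In §4 we settle the existence of $n$-Best approximations and bound the number of terms in a limit. In §5 we answer the Exchange Rate Question. Conclusions are in §6.

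## 2. Gauss Quadrature and Coalescing Multiple Kernels

To have holomorphic dependence on the parameter, write
$$\kappa_{m,b}(z)=\frac{m!\,z^m}{(1-bz)^{m+1}}=\Big(\frac{\partial}{\partial b}\Big)^m\frac1{1-bz},$$
so that $k_{m,a}=\kappa_{m,\bar a}$. Put
$$V_{d,b}=\operatorname{span}\{\kappa_{m,b}:m<d\}=\{P(z)/(1-bz)^d:\ \deg P<d\}.$$
As rational functions, these make sense for all $b\in\mathbf C$. By uniqueness of partial fractions, the $\kappa_{m,b}$ are linearly independent; the value $b=0$ supplies the polynomial part. For $b\in\mathbf D$, divided differences in $b$ show that $V_{d,b}\subset\overline{\Sigma_d^0}$.

**Lemma 1.** *For $n\ge2$ and $b\in\mathbf D$, we have $V_{2n-2,b}\subset\overline{\Sigma_n^1}$.*

**Proof.** Let $p=n-2$. For $\xi=(\beta,w_1,\dots,w_p,t_1,\dots,t_p)\in\mathbf C^{2p+1}$, define
$$\Lambda_\xi g=g(1)-\beta g(-1)-\sum_{j=1}^pw_jg'(t_j),\qquad M_i(\xi)=\Lambda_\xi(t^i).$$
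Let $\xi^0$ consist of $\beta=1$ and the weights $w_j^0>0$ and nodes $t_j^0$ of the $p$-point Gauss–Legendre rule on $[-1,1]$. The rule is empty if $p=0$.

Then $\Lambda_{\xi^0}g$ is the quadrature error for $g'$. It vanishes when $\deg g\le2p$, and it is positive when $g'=\prod_j(t-t_j^0)^2$. Hence
$$M_0(\xi^0)=\dots=M_{2p}(\xi^0)=0,\qquad\gamma:=M_{2p+1}(\xi^0)\ne0 .$$

The partial derivatives of $\Lambda_\xi g$ at $\xi^0$ are $-g(-1)$, $-g'(t_j^0)$ and $-w_j^0g''(t_j^0)$. If they all vanish and $\deg g\le2p$, then $g'$ has $p$ double zeros, so $g'=0$ and then $g=0$. Thus the Jacobian of $(M_0,\dots,M_{2p})$ at $\xi^0$ is invertible.

Let $u=\sum_{i=0}^{2p+1}\lambda_i\kappa_{i,b}/i!$. Since $\overline{\Sigma_n^1}$ is closed and invariant under scalar multiplication, we may assume $\lambda_{2p+1}=\gamma$. For small $h>0$, the inverse function theorem gives $\xi_h\to\xi^0$ with
$$M_i(\xi_h)=\lambda_ih^{2p+1-i},\qquad0\le i\le2p .$$
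Apply $h^{-2p-1}\Lambda_{\xi_h}$ to the $H^2$-valued holomorphic function $t\mapsto\kappa_{0,b+ht}$. This gives
$$h^{-2p-1}\Big(\kappa_{0,b+h}-\beta\kappa_{0,b-h}-h\sum_{j=1}^pw_j\kappa_{1,b+ht_j}\Big)=\sum_{i\ge0}h^{i-2p-1}M_i(\xi_h)\frac{\kappa_{i,b}}{i!}.$$
The left side belongs to $\Sigma_n^1$. On the right, the terms with $i\le2p$ are those of $u$, the next term tends to the last term of $u$, and the remainder is $O(h)$. ∎

**Remark 1.** The space $V_{d,\bar a}$ is spanned by the first $d$ Laguerre functions with parameter $a$ (see [1, §5]). So the $n$-Best error with the complete dictionary never exceeds the error of a Laguerre partial sum with $2n-2$ terms.

## 3. Limits of $n$-Term Sums: Structure and Border Length

Every rational $u\in H^2$ is a unique finite combination of the $\kappa_{m,b}$ with $b\in\mathbf D$. The terms with a given $b$ form its *component* $u_b$.

**Definition 3.** The *length* $L(u)$ is the number of nonzero terms in this combination. The *border length* $\underline L(u)$ is the least $n$ with $u\in\overline{\Sigma_n}$.

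**Lemma 2.** *Let $u_l\in\Sigma_n$ converge weakly to $u$. Then $u$ is rational. Each nonzero component $u_b$ is a norm limit of sums of $n_b$ kernels whose orders are fixed and whose parameters tend to $b$, and $\sum_bn_b\le n$.*

**Proof.** Write $u_l=\sum_{j=1}^nc_{jl}\kappa_{m_{jl},b_{jl}}$. Pass to a subsequence along which each $b_{jl}$ converges in $\overline{\mathbf D}$, and each $m_{jl}$ either equals a constant $m_j$ or tends to infinity.

A kernel of order $m$ is divisible by $z^m$. After deleting the terms whose orders tend to infinity, we therefore obtain sums $v_l$ whose Taylor coefficients still converge to those of $u$.

Group the remaining indices into sets $J_i$ according to the distinct limits $\beta_i$ of their parameters. With $d_i=\sum_{j\in J_i}(m_j+1)$, we have
$$v_l=\sum_i\frac{P_{il}}{Q_{il}},\qquad Q_{il}=\prod_{j\in J_i}(1-b_{jl}z)^{m_j+1},\qquad\deg P_{il}<d_i .$$
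Let $d=\sum d_i$. Let $T_l$ send a tuple $(P_i)$ with $\deg P_i<d_i$ to the first $d$ Taylor coefficients of $\sum P_i/Q_{il}$. These maps converge to the analogous map $T$ with denominators $(1-\beta_iz)^{d_i}$.

The map $T$ is invertible. Indeed, over the common denominator the sum has a numerator of degree less than $d$. If the sum is $O(z^d)$, it vanishes identically, and then every $P_i$ vanishes.

Consequently each $P_{il}$ converges to some $P_i$, and
$$u=\sum_i\frac{P_i}{(1-\beta_iz)^{d_i}}.$$
If $|\beta_i|=1$, then $P_i=0$, since $u\in H^2$ has no pole on the circle. If $|\beta_i|<1$, then $P_{il}/Q_{il}\to u_{\beta_i}$ uniformly on the closed disc. Take $n_{\beta_i}=|J_i|$. ∎

**Theorem 1.** *The set $\overline{\Sigma_n}$ consists of rational functions and is weakly sequentially closed. For every rational $u\in H^2$,*
$$\underline L(u)=\sum_b\underline L(u_b).$$
*If $b_1,\dots,b_q\in\mathbf D$ are distinct and $u\in\bigoplus_iV_{d_i,b_i}$, then*
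$$\underline L(u)\le\sum_{i=1}^q\min\{d_i,\ \lceil d_i/2\rceil+1\},\tag{1}$$
*with equality for Lebesgue almost every such $u$.*

**Proof.** The first assertions follow from Lemma 2 and the subadditivity of $\underline L$. Inequality (1) follows from Lemma 1. For the equality, it suffices to prove the following: if $1\le n<d$ and $V_{d,b}\cap\overline{\Sigma_n}$ has positive measure in $V_{d,b}$, then $d\le2n-2$.

There are countably many tuples of orders. By Lemma 2, a subset of $V_{d,b}$ of positive measure consists of limits of sums with one fixed tuple $(m_1,\dots,m_n)$. Let $N=2d+\sum_j(m_j+1)$, and let $\pi$ retain the first $N$ Taylor coefficients. Consider the polynomial map
$$\Phi:\mathbf C^{2n}\to\mathbf C^N,\qquad\Phi(c,\beta)=\pi\sum_jc_j\kappa_{m_j,\beta_j}.$$
The Zariski closure $Z$ of its image is irreducible, of dimension at most $2n$. It contains a subset of $\pi V_{d,b}$ of positive measure, and hence all of $\pi V_{d,b}$.

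For $s\in\mathbf C$, the linear map
$$(x_k)_{k<N}\longmapsto\Big(\sum_{i\le k}\binom kis^{k-i}x_i\Big)_{k<N}$$
sends $\pi\kappa_{m,\beta}$ to $\pi\kappa_{m,\beta+s}$. For $m=0$ this is the binomial theorem, and the general case follows by differentiation. The map therefore preserves $Z$, so $Z$ contains
$$Y=\Big\{\pi\sum_{i<d}\lambda_i\kappa_{i,s}:\ s\in\mathbf C,\ \lambda_i\ne0\text{ for all }i\Big\}.$$

By the choice of $N$, an equality between two points of $Y$, or between a point of $Y$ and a value of $\Phi$, is an equality of the underlying rational functions. Indeed, their difference is $O(z^N)$ and has a numerator of degree less than $N$. Linear independence now shows that $Y$ is parametrized injectively, so $\dim Y=d+1$. Since $d>n$, it also shows that $Y$ misses the image of $\Phi$.

By Chevalley's theorem, the image of $\Phi$ contains a nonempty Zariski open subset of $Z$. Hence $Y$ lies in a proper subvariety of $Z$, and $d+1\le2n-1$. ∎

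## 4. Existence and Non-Existence of $n$-Best Approximations

**Theorem 2.** *For every $f\in H^2$ and every $n$, there is $u\in\overline{\Sigma_n}$ with $\|f-u\|=\sigma_n(f)$. Every $f\in H^2$ has a best approximation in $\Sigma_n$ itself if and only if $n\le2$.*

**Proof.** A minimizing sequence is bounded, so a subsequence converges weakly. Its limit lies in $\overline{\Sigma_n}$ by Theorem 1, and is a minimizer by weak lower semicontinuity of the norm.

If $n\ge3$, then $n+1\le2n-2$. By Lemma 1, the polynomial $1+z+\dots+z^n$ belongs to $\overline{\Sigma_n}$. Its length is $n+1$, so it has no best approximation in $\Sigma_n$.

For $n\le2$ we show that $\Sigma_n$ is closed. By Lemma 2, it suffices to consider one or two kernels of fixed orders with parameters tending to $b\in\mathbf D$. With one kernel, or two of different orders, the limiting kernels are independent, so the coefficients converge. With two kernels of the same order $m$, replace the second by the divided difference of the two. The new pair tends to the independent pair $\kappa_{m,b},\kappa_{m+1,b}$, and the coefficients again converge. ∎

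The problem thus becomes well posed on $\overline{\Sigma_n}$. Theorem 1 might suggest that the elements of this set have at most about $2n$ terms. Special limits can be much longer.

**Theorem 3.** *Every $u\in\overline{\Sigma_n}$ satisfies $L(u)\le n(n+1)/2$. There is $c>0$ such that, for infinitely many $n$, the set $\overline{\Sigma_n}$ contains a polynomial of length at least $cn\log n/\log\log n$.*

**Proof.** *Upper bound.* We use Wronskians, as is done for affine powers in [11]. The function $n(n+1)/2$ is superadditive. By Lemma 2 we may therefore assume that $u=\lim u_l$, where $u_l$ lies in the span $E_l$ of $n$ distinct kernels $\kappa_{m_j,b_{jl}}$ and all $b_{jl}\to b$.

Write the elements of $E_l$ over their common denominator. By compactness of the Grassmannian, a subsequence of the $E_l$ converges to an $n$-dimensional space $E\subset V_{d,b}$ containing $u$, where $d=\sum_j(m_j+1)$.

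The map $\sum f_kz^k\mapsto e^{-bx}\sum f_kx^k/k!$ is injective and continuous from $H^2$ to the entire functions. It sends $\kappa_{m,\beta}$ to $x^me^{(\beta-b)x}$. The Wronskian of any basis of the image of $E_l$ is thus $\exp\big(x\sum_j(b_{jl}-b)\big)$ times a polynomial with exponents in
$$\Big[\sum_jm_j-\binom n2,\ \sum_jm_j\Big].$$
Taking convergent bases, we see that the image of $E$ is a space of polynomials whose Wronskian $W$ has its exponents in the same interval.

This space has a basis $p_1,\dots,p_n$ with distinct degrees and distinct orders of vanishing at $0$. To obtain one, start with distinct degrees, and cancel equal lowest terms by modifying the polynomial of higher degree. For such a basis, the extreme coefficients of $W$ are nonzero multiples of Vandermonde determinants, and
$$\sum_i(\deg p_i-\operatorname{ord}_0p_i)=\deg W-\operatorname{ord}_0W\le\binom n2 .$$
Together the $p_i$ involve at most $\binom n2+n$ monomials. This bounds $L(u)$.

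*Lower bound.* Let $d$ be large, $s=d^3$ and $M=\binom sd$. Choose $t_1,\dots,t_s$ independently and uniformly from $\{1,\dots,M\}$. The $M$ sums over $d$-element index sets are uniform and pairwise independent modulo $M$. The number of representations of a given residue has mean $1$ and second moment at most $2$, so it is positive with probability at least $1/2$.

Hence there is $T\subset\{1,\dots,M\}$ with $|T|\le s$ whose $d$-fold sumset $dT$ meets at least $M/2$ residue classes. Put $S=T\cup(T+M)$. Since $iS=iT+\{0,M,\dots,iM\}$, we have $|dS|\ge(d+1)M/2$. On the other hand, for large $d$,
$$\sum_{i=0}^{d-1}|iS|\le d\binom{s+d-1}{d-1}\le M\,\frac{d^2}{s-d}\Big(\frac{s+d}{s-d}\Big)^{d-1}\le M .$$

Let $q=\sum_{j\in S}z^j$, so that $L(q^i)=|iS|$. As $\varepsilon\to0$,
$$\varepsilon^{-d}\Big(\frac1{1-\varepsilon q}-\sum_{i=0}^{d-1}\varepsilon^iq^i\Big)=\frac{q^d}{1-\varepsilon q}\longrightarrow q^d .$$
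Since $\deg q\le2M$, partial fractions give $1/(1-\varepsilon q)\in\overline{\Sigma^0_{2M}}$ for small $\varepsilon\neq0$. So $q^d\in\overline{\Sigma_n}$ with $n=3M$, whereas $L(q^d)\ge dn/6$. Finally, $n\le3d^{3d}$ implies $d\ge c\log n/\log\log n$. ∎

## 5. Geometric Convergence Rates: The Szegő Dictionary Versus the Complete Dictionary

### 5.1. The sharp rate for an arbitrary compact set

Write $\tau_a(z)=(z-a)/(1-\bar az)$. For $B=\prod_{j=1}^N\tau_{a_j}$, the space $\mathcal M_B=H^2\ominus BH^2$ is spanned by the $k_{m,a}$ with $a$ a zero of $B$ and $m$ less than its multiplicity. It has the orthonormal Takenaka–Malmquist basis
$$\frac{\sqrt{1-|a_j|^2}}{1-\bar a_jz}\prod_{i<j}\tau_{a_i}(z),\qquad1\le j\le N.\tag{2}$$

The first lemma finds large balls inside $\mathcal A_K$. It is a Fekete point argument of a kind familiar from the theory of widths (compare [13]).

**Lemma 3.** *Suppose $\rho=\rho(K)>0$. For each $N\ge2$ there are distinct $a_1,\dots,a_N\in K$ such that $\mathcal A_K$ contains the closed ball of radius $\rho^N/N$ about $0$ in $X_N=\operatorname{span}\{k_{a_j}\}$.*

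**Proof.** The set $K$ is infinite, because $\rho>0$. Choose the points to maximize $\prod_{i<j}|\tau_{a_i}(a_j)|$, and put $B_j=\prod_{i\ne j}\tau_{a_i}$. By maximality,
$$|B_j(a_j)|=\|B_j\|_K\ge\rho^{N-1}.$$
If $x=\sum c_ik_{a_i}$, then $|c_j|\,|B_j(a_j)|=|\langle B_j,x\rangle|\le\|x\|$. Thus $\sum|c_j|\le N\rho^{-N}\|x\|$. ∎

Next we show that $\Sigma_n$ cannot be very dense in a ball of dimension slightly larger than $2n$. No restriction is placed on the orders, the parameters or the coefficients. Finding an annihilating polynomial by counting is a device from algebraic complexity theory [14].

**Lemma 4.** *There is an absolute constant $C$ with the following property. Let $0<r<1$, $n\ge n_0(r)$ and*
$$N=N(n)=2n+\big\lceil\sqrt{n\log n}\,\big\rceil .$$
*Let $X$ be spanned by $N$ distinct kernels $k_{a_j}$ with $|a_j|\le r$. For every $f_0\in H^2$ and $\varepsilon>0$, there is $x\in X$ with*
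$$\|x\|\le\varepsilon,\qquad\sigma_n(f_0+x)\ge\varepsilon\,e^{-C\sqrt{n\log n}}.$$

**Proof.** By homogeneity, take $\varepsilon=1$. Let $\pi$ be the orthogonal projection onto the polynomials of degree less than $N^2$.

On $|z|=r^{-1/2}$, the functions (2) are bounded by $C_r^N$. Parseval's identity on that circle gives, for large $n$,
$$\|x-\pi x\|\le r^{N^2/2}\sqrt N\,C_r^N\|x\|\le\tfrac12\|x\|,\qquad x\in X.$$
Let $T=P_X\pi$, where $P_X$ is the orthogonal projection onto $X$. Then $\|T\|\le1$, and $T|_X$ has an inverse of norm at most $2$. Identify $X$ isometrically with $\mathbf C^N$.

The map $T$ annihilates every kernel of order at least $N^2$. Hence $T\Sigma_n$ is covered by the images of the $N^{2n}$ polynomial maps
$$\Phi_{\mathbf m}(c,b)=\sum_{j=1}^nc_jT\kappa_{m_j,b_j},\qquad0\le m_j<N^2 .$$
Each has degree less than $N^2$ in each of its $2n$ variables.

For a polynomial $\Psi$ on $\mathbf C^N$ of degree at most $D$, the identities $\Psi\circ\Phi_{\mathbf m}=0$ therefore impose at most
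$$N^{2n}(DN^2)^{2n}=D^{2n}N^{6n}$$
homogeneous linear conditions. As $N\le3n$, the number of coefficients of $\Psi$ is $\binom{D+N}N>D^NN^{-3n}$. So a nonzero $\Psi$ vanishing on $T\Sigma_n$ exists for
$$D=\big\lceil N^{9n/(N-2n)}\big\rceil=e^{O(\sqrt{n\log n})}.$$

Let $y^*$ maximize $|\Psi|$ on the closed ball of radius $1/2$ about $Tf_0$, and normalize so that $\Psi(y^*)=1$. A polynomial of degree at most $D$ in one variable, bounded by $1$ on a disc, is bounded by $\lambda^D$ on the concentric disc enlarged by the factor $\lambda\ge1$. Applying this on complex lines through $Tf_0$ with $\lambda=1+1/D$, we get $|\Psi|\le e$ on the ball of radius $1/(2D)$ about $y^*$. On that ball, Schwarz's lemma gives
$$|\Psi(y)-1|\le2(e+1)D\,\|y-y^*\|.$$
Thus $\Psi$ has no zero within distance $1/(8D)$ of $y^*$.

Choose $x\in X$ with $Tx=y^*-Tf_0$. Then $\|x\|\le1$, and every $u\in\Sigma_n$ satisfies
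$$\|f_0+x-u\|\ge\|y^*-Tu\|\ge\frac1{8D}.\qquad∎$$

**Theorem 4.** *Let $K\subset\mathbf D$ be nonempty and compact, and let $\rho=\rho(K)$.*

*(i) The worst-case errors satisfy*
$$\lim_{n\to\infty}\sigma_n^0(\mathcal A_K)^{1/n}=\rho,\qquad\lim_{n\to\infty}\sigma_n^1(\mathcal A_K)^{1/n}=\lim_{n\to\infty}\sigma_n(\mathcal A_K)^{1/n}=\rho^2 .$$

*(ii) Every $f$ holomorphic in $\Omega_K$ satisfies $\limsup_{n\to\infty}\sigma_n^1(f)^{1/n}\le\rho^2$.*

*(iii) There is $f\in\mathcal A_K$ with $\lim_{n\to\infty}\sigma_n(f)^{1/n}=\rho^2$.*

**Proof.** *Upper bounds in (i).* Fix a Blaschke product $B$ of degree $q\ge1$. The projection of $k_a$ onto $B^tH^2$ is $\overline{B(a)^t}B^tk_a$. Therefore
$$\operatorname{dist}(f,\mathcal M_{B^t})\le C_K\|B\|_K^t,\qquad f\in\mathcal A_K.$$
We have $\mathcal M_{B^t}\subset\overline{\Sigma^0_{qt}}$. By Lemma 1, a zero of $B$ of multiplicity $d$ contributes to $\mathcal M_{B^{2t}}$ a subspace of $\overline{\Sigma^1_{td+1}}$. Hence
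$$\mathcal M_{B^{2t}}\subset\overline{\Sigma^1_{q(t+1)}}.$$
Taking $t=\lfloor n/q\rfloor-1$ gives
$$\limsup\sigma_n^0(\mathcal A_K)^{1/n}\le\|B\|_K^{1/q},\qquad\limsup\sigma_n^1(\mathcal A_K)^{1/n}\le\|B\|_K^{2/q}.$$
Now take the infimum over $B$.

*Proof of (ii).* Replacing $B$ by $zB^t$ with $t$ large shows that $\rho(K\cup\{0\})=\rho$. By continuity of $B$, for each $\eta>0$ the set $K\cup\{0\}$ has a compact neighbourhood $K'\subset\mathbf D$ with $\rho(K')\le\rho+\eta$.

Comparing Taylor coefficients gives
$$f(z)=\frac1{2\pi i}\int_{|b|=1}\frac{f(1/b)}b\,\frac{db}{1-bz},\qquad z\in\mathbf D.$$
The function $f(1/b)/b$ is holomorphic when $\bar b\notin K\cup\{0\}$. So the circle can be replaced by a cycle on which $\bar b\in K'$. Thus $f$ is a multiple of an element of $\mathcal A_{K'}$. Apply the upper bound just proved and let $\eta\to0$.

If $\rho=0$, nothing remains to prove. Assume $\rho>0$, and fix $r\in(0,1)$ with $|a|\le r$ on $K$.

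*Lower bound for the Szegő dictionary.* This is essentially classical, and we include a proof for our class. Take $N=n+1$ in Lemma 3, and let $B=\prod_j\tau_{a_j}$, so that $X_N=\mathcal M_B$. The function $F=(B-B(0))/z$ belongs to $X_N$ and has norm at most $1$.

Given $u\in\Sigma_n^0$, choose a unit vector $v\in X_N$ vanishing at the parameters of the kernels $k_a$ in $u$. Since $v\perp BH^2$, the boundary function $B\bar z\bar v$ belongs to $H^2$. Hence $g=v\cdot B\bar z\bar v$ belongs to $H^2$ and is orthogonal to $u$. Moreover,
$$\langle g,F\rangle=\langle zg,B\rangle=\|v\|^2=1,\qquad\|g\|\le\|v\|_\infty\le\sqrt{N\,\frac{1+r}{1-r}},$$
where the last estimate comes from expanding $v$ in the basis (2). So $\|F-u\|\ge c_rN^{-1/2}$. By Lemma 3,
$$\sigma_n^0(\mathcal A_K)\ge c_r(n+1)^{-3/2}\rho^{n+1}.$$

*Lower bound for the complete dictionary.* Apply Lemma 4 with $X=X_N$, $f_0=0$ and $\varepsilon=\rho^N/N$, where $N=N(n)$. For large $n$ this gives
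$$\sigma_n(\mathcal A_K)\ge\rho^{2n}e^{-C_K\sqrt{n\log n}},$$
which completes (i).

*Proof of (iii).* Put $n_k=k^3$, $N_k=N(n_k)$ and $\varepsilon_k=2^{-k}\rho^{N_k}/N_k$. Starting from a large $k_0$, use Lemma 4 to choose successively $x_k\in X_{N_k}$ with
$$\|x_k\|\le\varepsilon_k,\qquad\sigma_{n_k}(x_{k_0}+\dots+x_k)\ge\varepsilon_ke^{-C\sqrt{n_k\log n_k}}.\tag{3}$$
By Lemma 3, $x_k\in2^{-k}\mathcal A_K$, so $f=\sum_kx_k\in\mathcal A_K$.

Since $N_{k+1}-N_k\ge6k^2$, we have $\sum_{i>k}\varepsilon_i\le\rho^{6k^2}\varepsilon_k$. For large $k$, this is less than half the lower bound in (3). Hence $\sigma_{n_k}(f)\ge\rho^{2n_k+o(n_k)}$. As $\sigma_n(f)$ is nonincreasing and $n_{k+1}/n_k\to1$, it follows that $\liminf\sigma_n(f)^{1/n}\ge\rho^2$. The matching upper bound is in (i). ∎

**Remark 2.** For $\rho>0$, accuracy $\varepsilon$ on $\mathcal A_K$ requires $(1+o(1))\log\varepsilon/\log\rho$ Szegő kernels as $\varepsilon\to0$, and half as many multiple kernels. Part (iii) shows that the Parfenov–Prokhorov phenomenon does not repeat itself: for some signals, the complete dictionary gives no further gain along any subsequence.

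### 5.2. Bounded coefficients in the case of a disc

The coefficients in Lemma 1 blow up as the parameters coalesce. When the domain of analyticity is a disc centred at $0$, the squared rate can be reached without this. We use sums of the form introduced in [9], and add uniform estimates.

**Proposition 1.** *Let $0<r<1$, and let $f=\sum f_kz^k$ satisfy $\sum|f_k|r^{-k}\le1$. For all large $n$ there is*
$$u=\sum_{j=1}^n\frac{c_j}{1-b_jz}-9(rz)^{n-1}-9(rz)^{2n-1}\in\Sigma_{n+2}$$
*with $\sum|c_j|\le32$, $|b_j|^n\le\frac43r^n$ and $\|f-u\|\le C_rr^{2n}$.*

**Proof.** Let $\|\cdot\|_1$ denote the sum of the moduli of the Taylor coefficients. Put $g(w)=f(w/r)$, so that $\|g\|_1\le1$, and put $G=g+9w^{n-1}+9w^{2n-1}$.

We seek $Q=1-w^n-q$, with $q(0)=0$ and $\deg q\le n$, such that $GQ$ has no terms of degrees $n,\dots,2n-1$. If $\Pi$ retains those degrees, the condition is
$$9w^{n-1}q=\Pi\big[g(1-w^n-q)\big].$$
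The contraction principle gives a solution with $\|q\|_1\le1/4$.

The polynomial $Q$ has degree $n$. At a zero $\omega$ we have $|1-\omega^n|\le\frac14\max(1,|\omega|^n)$. Therefore
$$\tfrac34\le|\omega|^n\le\tfrac43,\qquad|\omega Q'(\omega)|\ge n|\omega|^n-\tfrac n4\max(1,|\omega|^n)\ge\tfrac n2 .$$
Let $R$ be the part of $GQ$ of degree less than $n$. Then $\|R\|_1\le12$ and $G-R/Q=O(w^{2n})$. Moreover,
$$\frac RQ=\sum_{j=1}^n\frac{c_j}{1-w/\omega_j},\qquad|c_j|=\Big|\frac{R(\omega_j)}{\omega_jQ'(\omega_j)}\Big|\le\frac{32}n .$$
Set $w=rz$ and $b_j=r/\omega_j$. Then $f-u=O(z^{2n})$, and estimating the Taylor tails gives
$$\|f-u\|\le r^{2n}+32\max_j\frac{|b_j|^{2n}}{\sqrt{1-|b_j|^2}}\le C_rr^{2n}.\qquad∎$$

## 6. Conclusion

On every class $\mathcal A_K$ with $\rho(K)>0$, one multiple kernel is asymptotically worth exactly two Szegő kernels. First derivatives achieve this ratio, and derivatives of arbitrary order cannot improve it. The collisions that produce the gain also prevent the $n$-Best infimum from always being attained when $n\ge3$. Existence is restored on $\overline{\Sigma_n}$, whose elements are rational functions of length at most $n(n+1)/2$.

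These results concern best approximation, and make no claim about the rates of greedy algorithms. The exact growth of the maximal length on $\overline{\Sigma_n}$, between the two bounds of Theorem 3, remains open.

## References

[1] C. Lin, T. Qian, Frequency analysis with multiple kernels and complete dictionary, arXiv:2311.12798.

[2] S. Mallat, Z. Zhang, Matching pursuits with time-frequency dictionaries, IEEE Trans. Signal Process. 41 (1993).

[3] T. Qian, Y.-B. Wang, Adaptive Fourier series—a variation of greedy algorithm, Adv. Comput. Math. 34 (2011).

[4] J. L. Walsh, Interpolation and Approximation by Rational Functions in the Complex Domain, Amer. Math. Soc. Colloq. Publ. 20.

[5] L. Baratchart, H. Stahl, M. Yattselev, $n$-th root optimal rational approximants to functions with polar singular set, arXiv:2405.16308.

[6] O. G. Parfenov, Estimates of the singular numbers of the Carleson embedding operator, Mat. Sb. 131 (1986).

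[7] V. A. Prokhorov, Rational approximation of analytic functions, Mat. Sb. 184 (1993).

[8] A. A. Gonchar, E. A. Rakhmanov, Equilibrium distributions and degree of rational approximation of analytic functions, Mat. Sb. 134 (1987).

[9] P. Chunaev, V. Danchenko, Approximation by amplitude and frequency operators, J. Approx. Theory 207 (2016); arXiv:1409.4188.

[10] I. García-Marco, P. Koiran, Lower bounds by Birkhoff interpolation, J. Complexity 39 (2017).

[11] I. García-Marco, P. Koiran, T. Pecatte, Reconstruction algorithms for sums of affine powers, arXiv:1607.05420.

[12] V. de Silva, L.-H. Lim, Tensor rank and the ill-posedness of the best low-rank approximation problem, SIAM J. Matrix Anal. Appl. 30 (2008).

[13] H. Widom, Rational approximation and $n$-dimensional diameter, J. Approx. Theory 5 (1972).

[14] V. Strassen, Polynomials with rational coefficients which are hard to compute, SIAM J. Comput. 3 (1974).
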